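# Quantile-Regret Minimisation without Comparing Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an infinitely many-armed bandit, arms are drawn from an unknown distribution, and $\rho$-regret measures an algorithm against the top $\rho$-quantile of their means. Existing algorithms with $\rho$-regret guarantees work by comparing arms. We ask what can be achieved if comparison is forbidden: each arm is pulled until a rule fixed in advance discards it for good, and the rule sees only that arm's rewards and its serial number.

We show that over a known horizon $T$, the minimax $\rho$-regret of these memoryless policies is asymptotic to $\sqrt{2T\ln\ln T/(e\rho)}$ as $T\to\infty$ and $\rho\to0$, provided $\rho\ge T^{-c}$ for some $c<1$. For fixed $\rho\le1/2$, the same expression is correct up to an absolute constant. Forgetting thus costs a factor of order $\sqrt{\ln\ln T}$. More strongly, we give a one-parameter family of descending-threshold policies such that every memoryless policy is asymptotically dominated by one member of the family, simultaneously at all small quantile fractions at which its regret is polynomially sublinear. For conventional regret on smooth reservoirs, in contrast, forgetting costs a polynomial factor.

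## 1 INTRODUCTION

When a bandit has far more arms than can be tried, regret against the best arm is uninformative without further assumptions. Roy Chaudhuri and Kalyanakrishnan (2018) proposed measuring regret against a quantile instead. Their algorithms sample a pool of arms and let the arms compete. In their experiments, they test this approach against policies of Herschkorn et al. (1996) and Berry et al. (1997), some of which judge each arm in isolation. These policies often do much worse, and the authors leave their quantile-regret for future study.

Is the weakness in those particular policies, or in the principle of judging arms in isolation? The principle is a natural one. It describes an employer who announces every worker's terms of probation in advance, so that nobody is dismissed because of somebody else's record. Yet it seems badly suited to a quantile benchmark. A quantile is defined by how arms compare, and a policy that forgets every discarded arm cannot estimate it. We find that such a policy nevertheless loses very little, and we determine how much.

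**Problem Definition.** An instance is a distribution over arms, each of which yields i.i.d. rewards in $[0,1]$. Arms are drawn independently from this distribution, and only their rewards are observed. Let $\mu_i$ be the mean of the $i$-th arm drawn, and let $i(t)$ be the arm pulled at time $t$. For $\rho\in(0,1]$, define
$$\mu_\rho=\max\{x:\Pr\{\mu_1\ge x\}\ge\rho\},\qquad R_T(\rho)=T\mu_\rho-\sum_{t=1}^T\mathbb E[\mu_{i(t)}].$$
Let $\bar R_T(\rho)$ be a policy's supremum of $R_T(\rho)$ over all instances. (The convention for $\mu_\rho$ at atoms does not affect our bounds, since the top mass in our hard instances can be increased by an arbitrarily small amount.)

A *memoryless policy* is a sequence of stopping rules $\tau_1,\tau_2,\ldots$ with values in $\{1,2,\ldots,\infty\}$. It pulls the first arm $\tau_1$ times, then the second arm $\tau_2$ times, and so on until $T$ pulls have been made. The rule $\tau_i$ may depend on $i$ and on the horizon $T$. It observes only the rewards of arm $i$ and its own independent coin tosses. In particular, it does not see how long earlier arms lasted. We imagine all arms, rewards and coins to be generated in advance, so that the pairs $(\mu_i,\tau_i)$ are independent.

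Throughout, $T$ is sufficiently large, and
$$L=\ln\ln T,\qquad \eta=L^{-1/4},\qquad \Phi(\lambda,\rho)=\frac{L\lambda}{2}+\frac{T}{e\rho\lambda}.$$
Terms written $o(1)$ vanish as $T\to\infty$, uniformly over instances, policies, $\rho$ and $\lambda$.

**Contributions.**

1. In Section 3.1, we present a memoryless policy, DESCEND$(\lambda)$, with $\bar R_T(\rho)\le(1+o(1))\Phi(\lambda,\rho)$ for all $\rho$ at once.

2. In Section 3.2, we prove the converse, which is our main result. Every memoryless policy has a number $\lambda$ such that, at each $\rho\le1/2$, its worst-case regret is either nearly linear or at least $(\kappa(\rho)-o(1))\Phi(\lambda,\rho)$. Here $\kappa$ is bounded away from zero and tends to $1$ as $\rho\to0$.

3. In Section 3.3, we deduce the minimax constant when a small $\rho$ is specified, and the exact price of knowing only an interval that contains it.

4. In Section 4, we compare memoryless policies with other classes. They are worse than unrestricted algorithms by a factor of order $\sqrt L$, and without the serial number their regret is $\Omega(T/\ln T)$. For means uniform on $[0,\mu^*]$ with $\mu^*$ unknown, their best conventional regret is $T^{2/3+o(1)}$, whereas $\tilde O(\sqrt T)$ is possible with memory.

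## 2 RELATED WORK

We group the relevant literature into three categories, and then name the sources of our tools.

**1. Quantile-regret and multiple optimal arms.** Roy Chaudhuri and Kalyanakrishnan (2018) obtain $O(\rho^{-1}+\sqrt{(T/\rho)\log(\rho T)})$ for a specified $\rho$, without knowledge of $T$, and a lower bound of $\Omega(\sqrt{T/\rho})$. Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026a) study the case in which a fraction $\rho$ of the arms is optimal. For that case Ji et al. (2026b) remove the logarithmic factors, using an arm retained from one phase to the next.

**2. The cost of adaptation.** For unknown $\rho$, Zhu and Nowak (2020) attain $\tilde O(T^\beta+T^{1-\beta}/\rho)$ for $\beta\ge1/2$, and show that these exponents are Pareto optimal. Related trade-offs appear in Lattimore (2015) and Hadiji (2019). The shape of $\Phi$ is therefore known from this work. Our contribution is that the shape is attainable without memory, together with the necessary factor $\ln\ln T$ and the two exact constants.

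**3. Policies with little memory.** Our policy class follows Herschkorn et al. (1996), who prove long-run optimality for Bernoulli arms. Berry et al. (1997) and Bonald and Proutiere (2013) give finite-horizon results for rules tailored to a known reservoir. Roy Chaudhuri and Kalyanakrishnan (2020) obtain sublinear quantile-regret while storing and comparing at least two arms. We know of no earlier finite-time, distribution-free bound for memoryless policies. Threshold rules without memory also occur in best-choice problems (Gnedin and Carreira, 2026), where the distribution is known and values are observed exactly.

**4. Tools.** Our policy lowers a threshold as a Dutch auction lowers a price. It applies a test of power one (Robbins, 1970) whose boundary is made of straight lines, in the spirit of Howard et al. (2021). Farrell (1964) showed that a single such test must pay an iterated logarithm. Lemma 3.4 is a finite-scale form of his result, proved by considering many separated gap scales, as Chen and Li (2015) do. The new work lies in showing that every good memoryless policy must run many of these tests.

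## 3 MINIMISING QUANTILE-REGRET WITHOUT MEMORY

Suppose arm $i$ must prove that its mean is at least $1-i/\lambda$. An arm that lies $g$ below the quantile, and is tested against a threshold $h$ above the quantile, is rejected after about $L/(2(g+h)^2)$ pulls. Since $\int_0^\infty g(g+h)^{-2}dh=1$ for every $g$, the whole descent to the quantile costs about $L\lambda/2$. The threshold then undershoots the quantile while the policy waits for a good arm, which costs up to $T/(e\rho\lambda)$. We first make this calculation rigorous, and then show that neither cost can be avoided.

### 3.1 A descending threshold

**Algorithm 1** DESCEND$(\lambda)$

> **Require:** $T$ and $\lambda\ge1$.
>
> Set $\epsilon=\eta(L\lambda/T+1/\lambda)$, $K=\lceil(2/\eta)\ln T\rceil+1$ and $H=\sum_{k\le K}1/k$.
>
> For $k=1,\ldots,K$, set $\sigma_k=\epsilon(1+\eta)^{k-1}$ and $h_k=\ln(kH/\eta)$.
>
> **for** $i=1,2,\ldots$: draw an arm and set $\theta_i=1-i/\lambda$. Pull it, observing $X_1,X_2,\ldots$, and discard it at the first $n$ such that, for some $k\le K$,
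> $$S_n:=\sum_{j\le n}(\theta_i-X_j)\ \ge\ \frac{\sigma_kn}{2}+\frac{h_k}{4\sigma_k}.$$

The heights $h_k$ are lowest for the smallest gaps. Part (c) below records this feature, which we need for the exact constant.

**Lemma 3.1.** *Condition on arm $i$, and let $d=\theta_i-\mu_i$.*

*(a) If $d\le0$, then $\Pr\{\tau_i<\infty\}\le\eta$.*

*(b) If $d\ge\epsilon$, then $\mathbb E\tau_i\le(1+o(1))L/(2d^2)$.*

*(c) If $\epsilon\le d\le L^2\epsilon$, then $\mathbb E\tau_i=O(\ln L)/d^2$.*

*Proof.* If $d\le0$, Hoeffding's lemma makes $\exp(4\sigma_kS_n-2\sigma_k^2n)$ a supermartingale. By Ville's inequality, the $k$-th line is crossed with probability at most $e^{-h_k}$. These probabilities sum to $\eta$, proving (a).

Since $\epsilon\ge1/T$, we have $\sigma_K\ge1\ge d$. Hence for $d\ge\epsilon$ there is a $k$ with $\sigma_k\le d<(1+\eta)\sigma_k$. The walk $S_n-\sigma_kn/2$ has drift at least $d/2$ and increments at most $1$. Wald's identity, applied to truncations of $\tau_i$, gives
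$$\mathbb E\tau_i\le\frac2d\left(\frac{h_k}{4\sigma_k}+1\right)\le\frac{(1+\eta)h_k/2+2}{d^2}.$$
Part (b) follows from $h_K=L+O(\ln L)$. In part (c), $k\le1+(4/\eta)\ln L$, so $h_k=O(\ln L)$. □

**Theorem 3.2** (Upper bound). *For all $\lambda\ge1$ and $\rho\in(0,1]$,* DESCEND$(\lambda)$ *has $\bar R_T(\rho)\le(1+o(1))\Phi(\lambda,\rho)$.*

*Proof.* Write $q=\mu_\rho$, $g_i=q-\mu_i$, $u_i=(q-\theta_i)_+$ and $\alpha=(1-\eta)\rho\lambda$. Call arm $i$ a *winner* if $\mu_i\ge q$ and $\tau_i=\infty$. If $\theta_i\le q$, this has probability at least $(1-\eta)\rho$. At least $\lambda u_i$ of the indices $j\le i$ have $\theta_j\le q$. Therefore
$$\begin{aligned}\Pr\{\text{no winner among }1,\ldots,i\}&\le e^{-\alpha u_i},\\ \Pr\{\text{no winner among }1,\ldots,i-1\}&\le e^{1-\alpha u_i}.\end{aligned}\tag{1}$$
Call arm $i$ *near* if $0<g_i\le(1+\eta)u_i+\epsilon$, and *far* if $g_i$ is larger. All other arms contribute non-positive regret.

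*Near arms.* Fix $t$. Let $\Pr'$ be the product law in which every arm is conditioned not to be a winner, with an arbitrary law used if that event is null. If $i(t)=i$ and arm $i$ is not a winner, then none of the first $i$ arms is a winner. By (1),
$$\Pr\{i(t)=i,\ \text{arm } i\text{ is not a winner}\}\le e^{-\alpha u_i}\,{\Pr}'\{i(t)=i\}.$$
Multiply by $u_i$ and sum over $i$. Since $ue^{-\alpha u}\le1/(e\alpha)$, the result is at most $1/(e\alpha)$. Summing over $t$, near arms contribute at most
$$T\epsilon+\frac{(1+\eta)T}{e\alpha}=\frac{T}{e\rho\lambda}+o(\Phi(\lambda,\rho)).$$

*Far arms.* Whether arm $i$ is reached is independent of that arm, and all arms have the same distribution. It therefore suffices to fix an arm with gap $g>\epsilon$ and bound
$$g\sum_i\Pr\{\text{index } i\text{ is reached}\}\ \mathbb E[\tau_i\mid\text{this arm}],\tag{2}$$
where the sum is over the indices at which this arm would be far. At these indices the distances $d_i=\theta_i-q+g$ are spaced $1/\lambda$ apart, and they satisfy $d_i\ge g-u_i\ge\max\{\epsilon,\eta g/2\}$.

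First take the indices with $d_i\ge(1-\eta)g+1/\lambda$. Comparison with an integral gives $\sum d_i^{-2}\le\lambda/((1-\eta)g)$. By Lemma 3.1(b), they contribute at most $(1+o(1))L\lambda/2$ to (2).

For the remaining indices, $g>\epsilon\ge\eta/\lambda$ gives
$$g\sum d_i^{-2}\le\frac{2\lambda}{\eta}+\frac{4}{\eta^2g}\le\frac{6\lambda}{\eta^3}.$$
There are two cases.

- If $g\le L^2\epsilon/2$, then $d_i\le g+1/\lambda\le L^2\epsilon$. By Lemma 3.1(c), the contribution is $O(\lambda L^{3/4}\ln L)=o(L\lambda)$.
- Otherwise $g>\eta L^3\lambda/(2T)$. Since $u_i\ge g-d_i>\eta g-1/\lambda$, (1) shows that each index is reached with probability at most $e^{2-\alpha\eta g}\le e^2/(\alpha\eta g)$. By Lemma 3.1(b), the contribution is $O(L^2\lambda/(\alpha g))=O(T/(\alpha\eta L))=o(T/\alpha)$.

Adding the contributions proves the theorem. □

### 3.2 A matching lower bound

Fix any memoryless policy. It need not use thresholds, so we must extract a rate of descent from its behaviour. Let $\Pr_x$ and $\mathbb E_x$ refer to a Bernoulli arm of mean $x$. Define
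$$\xi_i=\frac{\min\{\tau_i,T\}}{T},\qquad M_n(x)=\sum_{i\le n}\mathbb E_x\xi_i,\qquad J_A(x)=\min\{n:M_n(x)\ge A\}.$$
The index $J_A(x)$ is finite because $\xi_i\ge1/T$. Our first lemma says that a good policy must be willing to keep better arms before it is willing to keep worse ones.

**Lemma 3.3.** *Let $\rho\le1/2$, $R=\bar R_T(\rho)$ and $0<A\le1/(8\rho)$. If $0\le y<x\le1$ and $x-y\ge8R/T$, then*
$$M_{J_A(x)}(y)\le\frac{8R}{(x-y)T}.$$

*Proof.* Let the means be $x$ with probability $\rho$ and $y$ otherwise. Put $n=J_A(x)$. The number $N$ of pulls of arms with mean $y$ satisfies $\mathbb EN\le R/(x-y)\le T/8$.

Among the first $n-1$ arms, those with mean $x$ receive at most $\rho AT\le T/8$ pulls in expectation. By Markov's inequality, $\tau_1+\cdots+\tau_{n-1}\le T/2$ with probability at least $1/2$.

Thus each arm $i\le n$ is reached with at least $T/2$ pulls remaining, on an event that has probability at least $1/2$ and is independent of that arm. It then receives at least $T\xi_i/2$ pulls. Hence $\mathbb EN\ge(1-\rho)TM_n(y)/4\ge TM_n(y)/8$. □

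The second lemma concerns a single stopping rule. Set
$$Q=\lfloor(\ln T)/L^2\rfloor,\qquad D_k=Q^{-k}\quad(1\le k\le Q),\qquad t^*=\lceil LQ^{2Q}\rceil.$$
Then $\ln Q=(1-o(1))L$, and both $t^*$ and $1/D_Q$ are $T^{o(1)}$.

**Lemma 3.4.** *For every stopping rule $\tau$, every $x\in[1/2,1/2+1/L]$ and every $u\in[1,L]$,*
$$\frac1Q\sum_{k=1}^Q(uD_k)^2\,\mathbb E_{x-uD_k}\min\{\tau,t^*\}\ \ge\ (1-o(1))\frac L2\Pr\nolimits_x\{\tau>t^*\}-\frac1{L^2}.$$

*Proof.* Put $s_k=uD_k$, $y_k=x-s_k$, $t_0=0$ and $t_k=\lfloor(1-\eta)\ln Q/(2s_k^2)\rfloor\le t^*$. All these means are within $1/L$ of $1/2$, so $\mathrm{KL}(y_k\|x)=(2+O(L^{-2}))s_k^2$. Pinsker's inequality, applied to the first $t_{k-1}$ rewards, gives
$$\Pr\nolimits_{y_k}\{\tau>t_{k-1}\}\ge\Pr\nolimits_x\{\tau>t^*\}-\sqrt{\ln Q}/Q.$$

Let $Z_k$ be the log-likelihood ratio of $y_k$ against $x$ for the first $t_k$ rewards. Under $\Pr_{y_k}$ its mean is at most $(1-3\eta/4)\ln Q$, and each summand has range at most $5s_k$. By Hoeffding's inequality, $Z_k>(1-\eta/2)\ln Q$ with probability at most $Q^{-\eta^2/100}$. The event $E_k=\{t_{k-1}<\tau\le t_k\}$ depends only on these rewards and the coins, so
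$$\Pr\nolimits_{y_k}(E_k)\le Q^{1-\eta/2}\Pr\nolimits_x(E_k)+Q^{-\eta^2/100}.$$

The events $E_k$ are disjoint. Subtracting and averaging over $k$,
$$\frac1Q\sum_k\Pr\nolimits_{y_k}\{\tau>t_k\}\ge\Pr\nolimits_x\{\tau>t^*\}-\frac{\sqrt{\ln Q}}Q-Q^{-\eta/2}-Q^{-\eta^2/100}.$$
The error terms total $e^{-\Omega(\sqrt L)}$. Finally, $\mathbb E_{y_k}\min\{\tau,t^*\}\ge t_k\Pr_{y_k}\{\tau>t_k\}$, and $s_k^2t_k\ge(1-o(1))L/2$. □

For $\rho\in(0,1/2]$, now define
$$A=\frac1{8\sqrt\rho},\qquad p=\frac{\rho^{1/4}}2,\qquad f=1-\rho-p,$$
$$\kappa_0=(1-e^{-pA})(1-\rho A-\rho)(1-\rho)^{1/\rho},\qquad\kappa(\rho)=\min\{f,e\kappa_0\}.$$
Both $f$ and $\kappa_0$ are bounded below by a positive absolute constant, and $\kappa(\rho)\to1$ as $\rho\to0$.

**Theorem 3.5** (Lower bound). *Fix $\gamma\in(0,1/2)$. For every memoryless policy and sufficiently large $T$, there is a single $\lambda\ge1$ such that, for all $\rho\in(0,1/2]$,*
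$$\bar R_T(\rho)\ge\min\left\{T^{1-\gamma},\ (\kappa(\rho)-o(1))\,\Phi(\lambda,\rho)\right\}.$$

*Proof.* We need only consider those $\rho$ for which $R:=\bar R_T(\rho)\le T^{1-\gamma}$. If there are none, take $\lambda=1$. Otherwise fix one.

Put $w=T^{-\gamma/2}$ and $w'=T^{-3\gamma/4}$. By Lemma 3.3, for $A'\in\{1/8,A\}$,
$$x-y\ge w'\quad\Longrightarrow\quad M_{J_{A'}(x)}(y)\le8T^{-\gamma/4}=o(1).\tag{3}$$
In particular, $x-y\ge w'$ implies $J_{A'}(x)<J_{1/8}(y)\le J_A(y)$.

*Step 1: the rate of descent.* Let $B=\lfloor1/(Lw)\rfloor$ and $x_b=1/2+(B-b)w$. Set $n_b=J_{1/8}(x_b)$ for $0\le b\le B$, and $n_{-1}=0$. By (3), the $n_b$ are increasing. For $0\le b<B$, *block* $b$ consists of the indices $n_b<i\le n_{b+1}$. Give each such index the weight $v_i=\Pr_{x_b}\{\tau_i>t^*\}$, and define
$$\lambda_b=\frac1w\sum_{i\in\text{block }b}v_i,\qquad B'=\lfloor(1-1/L)B\rfloor,\qquad\lambda=\frac1{B'}\sum_{b<B'}\lambda_b.$$
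None of these quantities depends on $\rho$. Applying Lemma 3.3 with $x=1/2$ and $y=0$, and using $\xi_i\ge1/T$, we also get
$$n_B\le16R.\tag{4}$$

*Step 2: hard instances for a block.* Fix $b<B$. Put
$$g=\min\{w',1/(\rho\lambda_b)\},\qquad \ell=\lfloor(w-2w')/g\rfloor=(1-o(1))w/g.$$
Consider the points $z_j=x_b-w'-jg$ for $0\le j\le\ell$. By (3), every $J_A(z_j)$ lies in block $b$.

Let $F_j$ be the total weight of the indices in $(n_b,J_A(z_j)]$. Since $F_\ell-F_0\le w\lambda_b$, some $j$ has $F_{j+1}-F_j\le w\lambda_b/\ell\le(1+o(1))/\rho$. Write $x=z_j$, and let $\mathcal J$ be the possibly empty set of indices in $(J_A(x),J_A(x-g)]$. On $t^*$ rewards, the likelihood ratio of $x$ against $x_b$ is at most $(1+3w)^{t^*}=1+o(1)$. Thus
$$\sum_{i\in\mathcal J}\Pr\nolimits_x\{\tau_i>t^*\}\le(1+o(1))/\rho.\tag{5}$$

For any $k\le Q$ and $y\in[x_{b+2}-D_k,\ x_{b+1}-D_k]$, consider the instance with three types of Bernoulli arm:

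| Type | Mean | Probability |
|---|---|---|
| top | $x$ | $\rho$ |
| near | $x-g$ | $p$ |
| far | $y$ | $f$ |

Here $\mu_\rho=x$. Writing $N_{\rm near}$ and $N_{\rm far}$ for the numbers of pulls of the last two types,
$$R\ge g\,\mathbb EN_{\rm near}+D_k\,\mathbb EN_{\rm far}.\tag{6}$$
In particular, $\mathbb EN_{\rm far}\le R/D_Q=o(T)$.

*Step 3: near arms.* Among the first $J_A(x-g)$ arms, let $G$ be the sum of $\xi_i$ over top arms and $Y$ the sum over near arms. If all these arms are discarded within the horizon, then $N_{\rm near}\ge TY$. Otherwise they receive every pull, and $N_{\rm near}+N_{\rm far}\ge T(1-G)$. In both cases,
$$N_{\rm near}+N_{\rm far}\ge T\min\{Y,1\}\,(1-G)_+.$$

Assign to arm $i$ the value $\xi_i$, $-\xi_i$ or $0$ according as it is near, top or far. These values are independent, and both factors above are non-decreasing functions of them. Bounded non-decreasing functions of independent real variables are non-negatively correlated (Harris, 1960). We may therefore bound the two expectations separately.

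For the first factor, $\min\{Y,1\}\ge1-\prod_{i\text{ near}}(1-\xi_i)$, which gives $\mathbb E\min\{Y,1\}\ge1-e^{-pA}$.

For the second, the indices up to $J_A(x)$ contribute at most $\rho(A+1)$ to $\mathbb EG$. Independently of them, consider the event that no top arm in $\mathcal J$ has $\tau_i>t^*$. By (5) and the inequality $1-\rho v\ge(1-\rho)^v$ for $v\in[0,1]$, it has probability at least $(1-\rho)^{(1+o(1))/\rho}$. On this event, $\mathcal J$ contributes at most $n_Bt^*/T=o(1)$ to $G$, by (4). Hence
$$\mathbb E(1-G)_+\ge(1-\rho A-\rho)(1-\rho)^{1/\rho}-o(1).$$

Together these bounds give $\mathbb EN_{\rm near}\ge(\kappa_0-o(1))T$. Since $R=o(w'T)$, inequality (6) now rules out $g=w'$. Thus $g=1/(\rho\lambda_b)<w'$ in every block, which also shows that $\lambda\ge1$.

*Step 4: far arms.* All three means are at most $x_b$. By (3), $\sum_{i\le n_{b-1}}\mathbb E\xi_i=o(1)$ on this instance. By Markov's inequality, each arm $i\le n_{b-1}$ is reached with at least $T/2\ge t^*$ pulls remaining, on an event of probability $1-o(1)$ that is independent of that arm. Write $\bar\tau_i(y)=\mathbb E_y\min\{\tau_i,t^*\}$. Then (6) yields
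$$R\ge(\kappa_0-o(1))\frac{T}{\rho\lambda_b}+(1-o(1))\,f\,D_k\sum_{i\le n_{b-1}}\bar\tau_i(y).\tag{7}$$

*Step 5: averaging.* Average (7) over uniformly chosen $b<B$, $k\le Q$, and $y$ in its interval of length $w$. By convexity, the average of $1/\lambda_b$ is at least $(B'/B)/\lambda=(1-o(1))/\lambda$.

An index $i$ in block $c<B'$ appears in (7) for all $b=c+2,\ldots,B-1$. As $b$ and $y$ vary, the distance $x_c-y$ covers $[D_k+3w,\ D_k+(B+1-c)w]$. This interval contains $[(1+\eta)D_k,LD_k]$, because $3w\le\eta D_Q$ and $(B-c)w\ge1/(2L^2)\ge LD_1$. Substitute $x_c-y=uD_k$. By Lemma 3.4, index $i$ contributes at least
$$\frac1{Bw}\int_{1+\eta}^{L}\frac1Q\sum_k(uD_k)^2\,\bar\tau_i(x_c-uD_k)\,\frac{du}{u^2}\ \ge\ \frac{(1-o(1))Lv_i/2-L^{-2}}{Bw}$$
to the average of $D_k\sum_i\bar\tau_i(y)$.

The weights of these indices sum to $B'w\lambda$. By (4) and $Bw\ge1/(2L)$, their error terms sum to at most $32R/L$. We conclude that
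$$(1+32/L)\,R\ge(1-o(1))\left(f\,\frac{L\lambda}2+\kappa_0\frac{T}{\rho\lambda}\right),$$
which proves the theorem. □

### 3.3 With and without a specified quantile fraction

Let $V_T(\rho)$ be the infimum of $\bar R_T(\rho)$ over memoryless policies. With $\lambda_\rho=\sqrt{2T/(e\rho L)}$, we have
$$\Phi(\lambda,\rho)=\sqrt{\frac{2TL}{e\rho}}\;\cosh\left(\ln\frac{\lambda}{\lambda_\rho}\right).\tag{8}$$

**Corollary 3.6** (Specified fraction). *Fix $c\in(0,1)$. Uniformly for $T^{-c}\le\rho\le1/2$,*
$$(\kappa(\rho)-o(1))\sqrt{\frac{2T\ln\ln T}{e\rho}}\ \le\ V_T(\rho)\ \le\ (1+o(1))\sqrt{\frac{2T\ln\ln T}{e\rho}}.$$

*Proof.* For the upper bound, use DESCEND$(\lambda_\rho)$. For the lower bound, use (8) and Theorem 3.5 with $\gamma=(1-c)/3$, for which $\sqrt{TL/\rho}=o(T^{1-\gamma})$. □

**Corollary 3.7** (Unspecified fraction). *Let $T^{-1/2}\le\rho_1\le\rho_2$, with $\rho_2\to0$ as $T\to\infty$, and put $r=\rho_2/\rho_1$. Then*
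$$\inf_{\text{memoryless policies}}\ \sup_{\rho\in[\rho_1,\rho_2]}\frac{\bar R_T(\rho)}{V_T(\rho)}\ \sim\ \frac{r^{1/4}+r^{-1/4}}{2}.$$

*Proof.* We have $\lambda_{\rho_1}/\lambda_{\rho_2}=\sqrt r$. Hence the largest value over $[\rho_1,\rho_2]$ of the hyperbolic cosine in (8) is at least $\cosh(\frac14\ln r)$, with equality at $\lambda=\sqrt{\lambda_{\rho_1}\lambda_{\rho_2}}$. Now apply Theorem 3.2, Corollary 3.6, and Theorem 3.5 with $\gamma=1/10$. The cap $T^{9/10}$ has no effect, since $r^{1/4}\sqrt{TL/\rho_1}\le T^{7/8}\sqrt L$. □

## 4 COMPARISONS

We now set memoryless policies beside a larger class and a smaller class, and then change the benchmark. All three comparisons are theoretical.

### 4.1 Comparison with unrestricted algorithms

With memory, $O(\sqrt{T/\rho})$ is achievable. This is a short consequence of Lattimore (2015, Theorem 2), which states the following. For finitely many arms and numbers $U_i\in(0,T]$ with $U_i\ge\sum_{j\ne i}T/U_j$, some algorithm has regret at most $252\,U_i$ against arm $i$, for every $i$.

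Take $U_i=(1+\rho i)^2\sqrt{T/\rho}$, so that $\sum_jT/U_j\le\sqrt{T/\rho}$. Run that algorithm on the drawn arms with $U_i\le T$. Let $I$ be the first index with $\mu_I\ge\mu_\rho$. Given the arms, the $\rho$-regret is at most $252\,U_I$, trivially so if $U_I>T$. Since $I$ is dominated by a geometric variable of mean $1/\rho$, we have $\mathbb E(1+\rho I)^2\le5$. Thus $\bar R_T(\rho)\le1260\sqrt{T/\rho}$.

The order $\sqrt{T/\rho}$ is also necessary (Roy Chaudhuri and Kalyanakrishnan, 2018). By Corollary 3.6, forbidding comparisons therefore multiplies the minimax regret by $\Theta(\sqrt{\ln\ln T})$.

### 4.2 Comparison with policies that do not count arms

Some memoryless policies, such as the non-recalling $\sqrt T$-run strategy of Berry et al. (1997), apply the same rule to every arm. No such policy comes close to our bound.

**Proposition 4.1.** *If all the rules $\tau_i$ are the same and $\rho\le1/2$, then $\bar R_T(\rho)\ge T/(128(1+\log_2T))$.*

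*Proof.* Put $\delta=128\bar R_T(\rho)/T$ and $m(x)=\mathbb E_x\xi_1$. For $x\ge\delta$ and $n=J_{1/8}(x)$, we have $nm(x)\ge1/8$, while Lemma 3.3 gives $nm(x-\delta)\le1/16$. So $m$ at least halves at each downward step of length $\delta$. Since $1/T\le m\le1$, we get $\lfloor1/\delta\rfloor\le\log_2T$. □

### 4.3 Comparison under conventional regret

Fix $\nu\ge1$. For $x\in[1/2,1]$, let $\mathcal I_x$ have Bernoulli arms whose means have density $\varphi_x(\mu)=\nu(x-\mu)^{\nu-1}/x^\nu$ on $[0,x]$. The case $\nu=1$ is the uniform reservoir. Conventional regret is $R_T^*=Tx-\sum_t\mathbb E\mu_{i(t)}$. On these instances, Wang et al. (2008) achieve $\tilde O(T^{\nu/(\nu+1)})$ without knowing $x$. Memoryless policies need a larger exponent.

**Proposition 4.2.** *The infimum of $\sup_xR_T^*$ over memoryless policies is $\Omega(T^{(\nu+1)/(\nu+2)})$ and $O(T^{(\nu+1)/(\nu+2)}L^{1/(\nu+2)})$, with constants depending only on $\nu$.*

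*Proof.* On $\mathcal I_x$ we have $x-\mu_\rho\le\rho^{1/\nu}$. Hence DESCEND$(\lambda_\rho)$ has $R_T^*\le T\rho^{1/\nu}+O(\sqrt{TL/\rho})$. Taking $\rho=(L/T)^{\nu/(\nu+2)}$ gives the upper bound.

For the lower bound, let $R=\sup_xR_T^*$ and $\delta=2^{\nu+6}R/T$. We may assume $\delta\le1/4$, since otherwise $R=\Omega(T)$. Put $W_n(x)=\int M_n(\mu)\varphi_x(\mu)\,d\mu$, and let $N(x)$ be the least $n$ with $W_n(x)\ge1/4$. As in Lemma 3.3, each of the first $N(x)$ arms is reached with half the horizon remaining, with probability at least $1/2$. Therefore
$$\int(x-\mu)\,M_{N(x)}(\mu)\,\varphi_x(\mu)\,d\mu\le4R/T.\tag{9}$$
In particular, means below $x-\delta$ contribute at most $2^{-\nu-4}$ to $W_{N(x)}(x)$.

Suppose $x'=x-\delta\ge1/2$. Since $\varphi_{x'}\le2^\nu\varphi_x$ on $[0,x']$, we get $W_{N(x)}(x')\le1/16$. Now apply (9) at $x'$. It shows that indices in $(N(x),N(x')]$, with means above $x'-\delta$, contribute at least $1/8$ to $W_{N(x')}(x')$. Each index contributes at most $(2\delta)^\nu$ in this way, so
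$$N(x')-N(x)\ge\frac1{8(2\delta)^\nu}.$$

After $\lfloor1/(2\delta)\rfloor$ steps from $x=1$, we reach a point with $N(x)=\Omega(\delta^{-\nu-1})$. On the other hand, $M_n\ge n/T$ and the mean gap is at least $1/4$, so (9) gives $N(x)\le16R$. Thus $R=\Omega((T/R)^{\nu+1})$, as required. □

## 5 CONCLUSION

A policy can compete with an unknown quantile without estimating it and without comparing any two arms. Given the horizon, it needs only to lower its standard at a steady rate as arms go by. For small quantile fractions, the choice of this rate is the only one that matters to first order. The resulting regret exceeds the unrestricted optimum by a factor of order $\sqrt{\ln\ln T}$, which arises because the policy cannot learn the scale on which bad arms differ from good ones.

Our constant is exact only as $\rho\to0$. For fixed $\rho\le1/2$ we have determined the order, and the constant remains open. The error terms decay slowly, so we make no claim about performance at practical horizons. Finally, our lower bounds use the independence of the stopping rules. They do not cover a random seed carried from arm to arm, and it would be interesting to know how much that small amount of memory helps.
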